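\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\AoI}{\overline{\Delta}_{\text{Geo-D}}}
\newcommand{\PAoI}{\overline{\Delta}^{\text{p}}_{\text{Geo-D}}}

\begin{document}

\title{A Short Derivation of the Age of Information of the Discrete-time Geo-D System, with a Corrected Peak Age}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Geo-D system, two zero-wait sensors report to one monitor in slotted time. One has geometric service times with parameter $p$, and the other always takes $T$ slots. Chen \emph{et al.} (arXiv:2412.08277) gave closed forms for the average age of information (AoI) and the average peak AoI (PAoI) through a lengthy enumeration of states. We derive both averages in about a page, for all $0<p\le1$ and all integers $T\ge1$, with $p=0$ as a limit. Each update is treated as a time interval. The AoI then depends on whether a window contains an update, and the PAoI on which updates contain no other. Only telescoping sums remain. The average AoI formula is recovered exactly. The PAoI formula printed in that preprint is false in general, so we prove the correct one, under both the definition of a valid update given there and the slightly different count used there. The continuous-time limits are unchanged.
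\end{abstract}

\begin{IEEEkeywords}
Age of information, peak age, discrete-time, dual-queue.
\end{IEEEkeywords}

\section{Introduction}

Remote monitoring and control are useful only while the receiver's data are recent. The age of information (AoI) measures how old the newest received sample is \cite{kaul}, and the peak AoI (PAoI) records that age just before each refresh \cite{costa,huang}. A second sensor can lower the age. It also lets updates overtake one another, so that some deliveries are useless.

Several methods have been developed to handle such overtaking. Kam \emph{et al.} \cite{kam} analyzed parallel servers by separating informative packets from obsolete ones. The works \cite{deng,dual} treated two zero-wait sensors in continuous time, including the M-D system, in which one service time is exponential and the other is constant. The authors of \cite{bhati} observed that the age of a parallel system is the minimum of the ages of its branches, so that tail probabilities multiply for independent branches; see also \cite{fidler}. Akar and Ulukus \cite{akar} obtained the AoI and PAoI distributions of a dual-server system from an absorbing Markov chain.

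For slotted time, single queues were studied in \cite{tripathi}. The Geo-D system was analyzed by Chen \emph{et al.} \cite{source}, whose Theorem~1 is the subject of this paper.\footnote{All statements about that work, and all equation numbers, refer to the arXiv text \cite{source}. We have not checked them against the journal version \cite{journal}.} Their proof conditions on the numbers of deliveries in two consecutive periods. It distinguishes six classes of states, evaluates conditional areas and peaks with four nested-sum identities, and averages the results over two binomial laws. More recently, Feng \emph{et al.} \cite{feng} gave matrix-geometric AoI and PAoI distributions for discrete-time dual queues with phase-type service and transmission freezing. That method is much more general than ours, but it needs an absorbing chain with fourteen classes of transient states and an auxiliary recurrent chain.

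We show that the Geo-D averages require neither system states nor Markov chains. The contributions are as follows.
\begin{enumerate}
\item We give a short, self-contained derivation of the average AoI and PAoI for $0<p\le1$ and integer $T\ge1$, with $p=0$ as a limit (Theorem~\ref{main}). The average AoI is exactly \cite[Eq.~(16)]{source}.
\item The PAoI formula \cite[Eq.~(15)]{source} cannot be proved as printed. For $p=1/2$ and $T=2$ it gives $139/44$. The true value is $16/5$ under the definition of a valid update in \cite{source}, and $34/11$ under the way updates are actually counted there. We prove the correct formula for both conventions and identify the spurious term.
\item We check that the correction leaves the continuous-time limits in \cite{source} intact.
\end{enumerate}

Two ingredients are known, and are reproved here in the form needed. Lemma~\ref{window} is the minimum-of-ages principle \cite{bhati,fidler}, which \cite{source} also notes, applied at a fixed phase of the period. Lemma~\ref{peaks} starts from the usual splitting of a peak into a system time and a gap between updates \cite{costa,huang}. The step that removes the case analysis for the PAoI is to group valid updates by their \emph{generation} slot. Each update of the random sensor then simply has a fixed deadline to meet.

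Section~\ref{model} sets up the model. Section~\ref{aoi} proves the theorem and compares it with the printed formula. Section~\ref{limit} takes the continuous-time limit, Section~\ref{num} checks an example by direct enumeration, and Section~\ref{concl} concludes.

\section{System Model}\label{model}

\subsection{Dual-Queue Model}

Sensors A and B each generate a new update as soon as their previous one is delivered. Sensor A has independent geometric service times on $\{1,2,\dots\}$ with parameter $p\in(0,1]$, and we write $q:=1-p$. Sensor B has constant service time $T\in\mathbb{N}^+$.

Call a slot in which a sensor delivers an \emph{epoch} of that sensor. In steady state, the epochs of B are the multiples of $T$. The epochs of A are the slots $t$ with $\xi_t=1$, where $(\xi_t)_{t\in\mathbb{Z}}$ are independent Bernoulli$(p)$ variables. We identify an update with the interval $[g,d]$ between two consecutive epochs of its sensor. Thus $g$ is its time-stamp, $d$ is its delivery slot, and $d-g$ is its service time. The law of the system is invariant under a shift by $T$.

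\subsection{Performance Metric}

The AoI is
\begin{equation}\label{age}
\Delta[t]=t-u(t),\qquad u(t):=\max\{g:\ [g,d]\text{ is an update with }d<t\}.
\end{equation}
This is the process described by \cite[Eqs.~(1)--(2)]{source}. Following \cite[Sec.~II-B]{source}, an update $[g,d]$ is \emph{valid} if $d-g<\Delta[d]$, that is, $g>u(d)$, and if it is the newest update delivered in slot $d$. Its \emph{peak} is $\Delta[d]$. If the two sensors produce the same interval, only one copy can be valid. The choice does not affect the peak, and we choose B's copy.

Let $V$ be the number of valid updates delivered in slots $1,\dots,T$, and let $A$ be the sum of their peaks. As in \cite[Eqs.~(7)--(9)]{source}, the two metrics are
\begin{equation}\label{metrics}
\AoI=\frac1T\sum_{t=1}^{T}\E[\Delta[t]],\qquad \PAoI=\frac{\E[A]}{\E[V]}.
\end{equation}

Because of B's updates $[-T,0]$ and $[0,T]$, we have $-T\le u(1)<0\le u(T+1)$. Hence $V\ge1$, and $V$, $A$ and $\Delta[1],\dots,\Delta[T]$ are functions of $\xi_{1-T},\dots,\xi_T$ alone. The strong law of large numbers, applied separately to even and odd periods, shows that \eqref{metrics} gives the almost sure long-run averages. The expectations in \eqref{metrics} are polynomials in $p$, so the case $p=0$, in which A never delivers, follows by continuity.

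\section{AoI of the Geo-D System}\label{aoi}

\subsection{Analysis of the Update Intervals}

Let
\begin{equation}
s_m:=q^m+mpq^{m-1},\qquad m\ge0,
\end{equation}
be the probability that $m$ given slots contain at most one epoch of A. Throughout, $0^0=1$, and $mq^{m-1}=0$ when $m=0$.

\begin{lemma}\label{window}
For $1\le t\le T$, the probability $\Prob(\Delta[t]>m)$ equals $s_m$ if $0\le m<T+t$, and is $0$ if $m\ge T+t$.
\end{lemma}
\begin{proof}
By \eqref{age}, $\Delta[t]>m$ if and only if the $m$ slots $t-m,\dots,t-1$ contain no whole update. The last update of B delivered before $t$ is $[-T,0]$, and it fits exactly when $m\ge T+t$. An update of A fits exactly when these slots contain at least two epochs of A.
\end{proof}

\begin{lemma}\label{peaks}
Let $V_0$ be the number of valid updates \emph{generated} in slots $1-T,\dots,0$, and let $L_0$ be the sum of their service times. Then
\begin{equation}
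\E[V]=\E[V_0],\qquad \E[A]=T+\E[L_0].
\end{equation}
\end{lemma}
\begin{proof}
If a valid update $[g,d]$ is delivered in slot $d$, then $u(d+1)=g$, so its peak is
\[
d-u(d)=(d-g)+\big(u(d+1)-u(d)\big).
\]
In every other slot $d$, $u(d+1)=u(d)$. Summing over $d=1,\dots,T$ gives $A=L+u(T+1)-u(1)$, where $L$ is the total service time of the valid updates delivered in these slots. Shift invariance gives $\E[u(T+1)-u(1)]=T$.

For each $\ell$, the probability that $[g,g+\ell]$ is a valid update is $T$-periodic in $g$. Its sum over $1\le g+\ell\le T$ therefore equals its sum over $1-T\le g\le0$. Summing over $\ell$ with weights $1$ and $\ell$ gives $\E[V]=\E[V_0]$ and $\E[L]=\E[L_0]$.
\end{proof}

\subsection{Average AoI and PAoI of the Geo-D System}

The sums that occur are evaluated with
\begin{equation}\label{rw}
r_m:=\frac{2q^m}{p}+mq^{m-1},\qquad w_m:=\frac{q^m(3-2p+mp)}{p^2}.
\end{equation}
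These sequences satisfy, for $m\ge0$,
\begin{equation}\label{tele}
\begin{aligned}
r_m-r_{m+1}&=2q^m+mq^{m-1}-(m+1)q^m=s_m,\\
w_m-w_{m+1}&=q^m(2-p+mp)/p=r_{m+1}.
\end{aligned}
\end{equation}

\begin{theorem}\label{main}
Let $0<p\le1$, $q=1-p$, $T\in\mathbb{N}^+$ and $c:=(T-1)pq^{T}$. With valid updates as defined in Section~\ref{model}, the Geo-D system has
\begin{align}
\PAoI&=\frac{2T(1+q^{2T-1})-\frac{2}{p}q^T(1-q^T)+Tc}{Tp+q^{2T-1}+c},\label{paoi}\\
\AoI&=\frac2p+\frac{q^T}{p}\Big(-1+\frac2T-\frac{3}{pT}\Big)+\frac{q^{2T}}{p}\Big(2-\frac2T+\frac{3}{pT}\Big).\label{avg}
\end{align}
For $p=0$, both formulas hold as limits, with values $2T$ and $(3T+1)/2$.
\end{theorem}

\begin{proof}
\emph{Average AoI.} By Lemma~\ref{window} and \eqref{tele}, $\E[\Delta[t]]=\sum_{m=0}^{T+t-1}s_m=2/p-r_{T+t}$ for $1\le t\le T$. Averaging over $t$ and using \eqref{tele} again,
\[
\AoI=\frac2p-\frac{w_T-w_{2T}}{T},
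\]
which is \eqref{avg}.

\emph{Average PAoI.} An update $[g,d]$ fails to be valid exactly when another update with time-stamp at least $g$ arrives by slot $d$. In other words, \emph{an update is valid if and only if its interval contains no other update}, with identical intervals resolved in favor of B. We apply this to the updates generated in slots $1-T,\dots,0$.

Sensor B generates one such update, $[-0,T]=[0,T]$. It is valid when A has no epoch in $1,\dots,T-1$, or has exactly one there and none at $0$ or $T$. This has probability
\[
q^{T-1}+(T-1)pq^{T}=q^{T-1}+c.
\]

Sensor A generates an update in each slot $g\in\{1-T,\dots,0\}$ with probability $p$, and its service time $S$ is then geometric. This update is valid unless it contains $[0,T]$. So it is valid exactly when $S<m$, where $m:=T-g$ runs over $T,\dots,2T-1$. We have $\Prob(S<m)=1-q^{m-1}$ and, by memorylessness,
\[
p\,\E[S\mathbf{1}_{\{S<m\}}]=1-pq^{m-1}\Big(m-1+\frac1p\Big)=1-s_m .
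\]

Adding the contributions of the two sensors in Lemma~\ref{peaks} gives
\begin{align}
\E[V]&=(q^{T-1}+c)+\sum_{m=T}^{2T-1}p(1-q^{m-1})=Tp+q^{2T-1}+c,\label{EV}\\
\E[A]&=T+T(q^{T-1}+c)+\sum_{m=T}^{2T-1}(1-s_m)\notag\\
&=2T+Tq^{T-1}+Tc-r_T+r_{2T}\notag\\
&=2T(1+q^{2T-1})-\frac2p q^T(1-q^T)+Tc.\label{EA}
\end{align}
Their ratio is \eqref{paoi}. The case $p=0$ follows from the continuity noted in Section~\ref{model}, since then $\Delta[t]=T+t$ for $1\le t\le T$.
\end{proof}

\subsection{Discussions}\label{disc}

Formula \eqref{avg} is identical to \cite[Eq.~(16)]{source}. Formula \eqref{paoi} differs from \cite[Eq.~(15)]{source} for two separate reasons.

The first is a matter of convention. Suppose that A has an epoch at $0$, exactly one in $1,\dots,T-1$, and none at $T$. Then B's update $[0,T]$ arrives when the monitor already holds time-stamp $0$, so it is not valid. The state analysis in \cite[Sec.~III-A]{source} nevertheless counts it, and otherwise counts the same peaks as Section~\ref{model}. We call this the \emph{tie-counting} convention.

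\begin{corollary}\label{ties}
For the parameters of Theorem~\ref{main}, the average PAoI under the tie-counting convention is \eqref{paoi} with $c$ replaced by $c':=(T-1)pq^{T-1}$.
\end{corollary}
\begin{proof}
The event just described has probability $(T-1)p^2q^{T-1}=c'-c$. It adds one peak, of height $\Delta[T]=T$. So $\E[V]$ increases by $c'-c$ and $\E[A]$ by $T(c'-c)$.
\end{proof}

The second reason is an error in the calculation. Write $\overline V'$ and $\overline A'$ for \eqref{EV} and \eqref{EA} with $c'$ in place of $c$. Then $\overline V'$ is the denominator of \cite[Eq.~(15)]{source}, and
\[
\overline A'=2T+q^{2T-1}\Big[\frac2p+2(T-1)\Big]+q^{T-1}\Big[2-\frac2p+T(T-1)p\Big].
\]
The numerator printed there is instead
\begin{equation}\label{printed}
2T+q^{2T-1}\Big[\frac2p-\Big(\frac p2-2\Big)(T-1)\Big]+q^{T-1}\Big[2-\frac2p-\frac p2-\frac{Tp}2+T^2p\Big]=\overline A'+\varepsilon,
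\end{equation}
where
\begin{equation}\label{eps}
\varepsilon:=\tfrac12(T-1)\,p\,q^{T-1}(1-q^T).
\end{equation}
Thus, whenever $0<p<1$ and $T\ge2$, the printed formula strictly exceeds the tie-counting average, by $\varepsilon/\overline V'$. Section~\ref{num} shows that it does not give the average over valid updates either. The Appendix traces $\varepsilon$ to a single table entry in \cite{source}.

\section{Connection Between Discrete-time and Continuous-time Systems}\label{limit}

The discrepancies above disappear as the slots shrink.

\begin{corollary}
Fix $\lambda,T_{\text M}>0$ and put $x:=\lambda T_{\text M}$. Let $p=\lambda/\delta$ and $T=\delta T_{\text M}$, with $\delta\to\infty$ through values for which $T$ is an integer. Under either convention,
\begin{align*}
\frac1\delta\AoI&\to\frac{2x-(3+x)\mathrm{e}^{-x}+(3+2x)\mathrm{e}^{-2x}}{\lambda x},\\
\frac1\delta\PAoI&\to\frac{2+2x+\mathrm{e}^{x}(x^2-2+2x\mathrm{e}^{x})}{\lambda\,[1+x\mathrm{e}^{x}(1+\mathrm{e}^{x})]}.
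\end{align*}
\end{corollary}
\begin{proof}
Substitute $Tp=x$, $q\to1$, $q^T\to\mathrm{e}^{-x}$ and $c,c'\to x\mathrm{e}^{-x}$ in \eqref{paoi} and \eqref{avg}.
\end{proof}

These are the M-D expressions of \cite{deng}, as quoted in the proof of \cite[Theorem~2]{source}. The term $\varepsilon$ does not affect the limit, because $\varepsilon\le x/2$ and so $\varepsilon/\delta\to0$.

\section{Numerical Results}\label{num}

We check the case $p=1/2$, $T=2$ directly from \eqref{age}, without using the lemmas. The ages in one period are as follows.
\begin{itemize}
\item $\Delta[1]=2$ if $\xi_{-1}=\xi_0=1$, and $\Delta[1]=3$ otherwise.
\item $\Delta[2]=2$ if $\xi_0=\xi_1=1$. Next, $\Delta[2]=3$ if $\xi_{-1}=1$ and $\xi_0+\xi_1=1$. Otherwise $\Delta[2]=4$.
\end{itemize}
The average AoI is therefore $\frac12(\frac{11}4+\frac{13}4)=3$, in agreement with \eqref{avg}.

A valid update arrives in slot $1$ exactly when $\xi_1=1$ and $\xi_{-1}+\xi_0\ge1$. One arrives in slot $2$ unless $(\xi_0,\xi_1,\xi_2)=(1,1,0)$. Table~\ref{tab} lists the resulting probabilities.

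\begin{table}[h]
\centering
\caption{Probability of a valid delivery with a given peak, for $p=1/2$ and $T=2$.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
 & Peak $2$ & Peak $3$ & Peak $4$\\ \hline
Slot $1$ & $1/8$ & $1/4$ & $0$\\ \hline
Slot $2$ & $1/8$ & $1/4$ & $1/2$\\ \hline
\end{tabular}
\end{table}

Hence $\E[V]=5/4$ and $\E[A]=4$, and the average PAoI is $16/5$, in agreement with \eqref{paoi}. Tie-counting adds a peak of height $2$ with probability $1/8$. This gives $34/11\approx3.091$, in agreement with Corollary~\ref{ties}. The printed formula gives $(139/32)/(11/8)=139/44\approx3.159$, which is neither value.

\section{Conclusion}\label{concl}

Treating updates as intervals reduces the average AoI of the Geo-D system to the probability of at most one success in a window. It reduces the average PAoI to the probability and mean length of a service that meets a deadline. This gives a short proof of the average AoI formula of \cite{source} and of the corrected average PAoI formula, over the whole parameter range.

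\appendix[Origin of the Extra Term]

This appendix is not needed for any proof above. In the notation of \cite{source}, state $(k,1)$ with $k\ge1$ means that A has $k$ epochs in $1-T,\dots,0$ and one epoch $X_1$ in $1,\dots,T$. The epochs in the earlier period cut $[-T,0]$ into gaps $Y_1,\dots,Y_{k+1}$. Given the state, $X_1$ is uniform and independent of these gaps. Also $\E[Y_k]=a$ and $\E[Y_{k+1}]=a-1$, where $a:=(T+1)/(k+1)$.

Under tie-counting, the peaks in this state add up to $Y_k+Y_{k+1}+X_1+\mathbf{1}_{\{X_1<T\}}(Y_{k+1}+T)$. The conditional mean is
\[
2a-1+\frac{T+1}{2}+\Big(1-\frac1T\Big)(a-1+T).
\]
The corresponding entry of \cite[Table~I]{source} equals $(3T-1)(2a+T-1)/(2T)$, which is larger by $(T-1)/(2T)$. This is the excess produced by using $(T+1)/2$ instead of $T/2$ for the mean of $X_1$ given $X_1<T$. The states $(k,1)$ with $k\ge1$ have total probability $Tpq^{T-1}(1-q^T)$. Multiplying this by the excess gives exactly \eqref{eps}.

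\end{document}
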